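# A Sharp Capturability Threshold for Prospect Theoretic Pursuit-Evasion Differential Games with Linear Dynamics and Memory Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when perception governed by Cumulative Prospect Theory (CPT) changes capturability in a linear-quadratic pursuit-evasion (PE) differential game. The linear dynamics are arbitrary, strategies may have memory, and the state weight that each player perceives at large stakes is assumed positive definite. Firstly, a sharp threshold is established for one number $\kappa$, defined by a Riccati inequality for the evader's large-stakes weight. If $\kappa>1$, a $\delta$-Nash equilibrium with capture exists for every initial state and every $\delta>0$. If $\kappa<1$, none exists for initial states outside a proper subspace. Secondly, when all sensitivity exponents are below one, $\kappa$ has its rational value, whatever the loss multipliers and probability distortions. Finally, exact equilibria are constructed when $\kappa>1$ in two cases: for single integrators and almost every initial state, and for players whose gain and loss exponents coincide and are at least $1/2$.

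## I. Introduction

A basic question about a pursuit-evasion (PE) differential game is whether capture takes place [2]. For rational players with linear dynamics and quadratic indices, it is answered by the Riccati equation of $H_\infty$ control [3].

Human players evaluate uncertain outcomes differently. Cumulative Prospect Theory (CPT) describes them by loss aversion, distorted probabilities and diminishing sensitivity, the last with an estimated exponent of $0.88$ [4]. Such preferences have been studied in stochastic and static games [5], [6].

Wang, Yang and Wang [1] brought CPT into PE differential games. For single integrators they obtain sufficient conditions for a capturing equilibrium in linear feedback, and they conclude that irrationality can enable captures that rational play excludes. Their conditions require ordered control capabilities, bounds on coupled Riccati solutions and an assumed continuous solution branch. When the conditions fail, it is unknown whether capture fails too.

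A converse should allow every strategy of the pursuer, so it is natural to work with memory strategies. In this class, approximate equilibria are classically built from punishments [7]–[10]. Mertens and Neyman [11] combined punishments with Borel determinacy for perfect-information games with bounded payoffs, and their idea is used below. These results do not apply directly here. The controls and payoffs are unbounded, the horizon is infinite and undiscounted, and convergence of the equilibrium trajectory is the very property to be proved.

The question addressed in this work is: *which features of irrational perception decide whether capture can occur in equilibrium?* The contributions are as follows.

1. For arbitrary linear dynamics and all CPT parameters with positive definite large-stakes weights, a single Riccati margin $\kappa$ decides the existence of capturing approximate equilibria (see Theorem 1). The only undecided cases are $\kappa=1$ and, when $\kappa<1$, a proper subspace of initial states.

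2. If all sensitivity exponents are below one, the threshold is the rational one. Apart from the undecided cases, irrationality can enable a capture only if the evader's loss sensitivity is exactly one (see Corollary 1).

3. For the dynamics of [1], positive definite large-stakes weights and almost every initial state, an exact capturing equilibrium exists if and only if the pursuer is stronger. For general dynamics with $\kappa>1$, an exact equilibrium is obtained from two uncoupled Riccati equations and a scalar equation, provided each player's two exponents coincide and are at least $1/2$ (see Theorem 2).

Section II sets up the model and Section III states the results. Section IV proves the main theorem, Section V gives examples, and Section VI concludes.

*Notations:* For states and controls, $|x|^2\triangleq x^\top\Sigma_qx$, $|u|^2\triangleq u^\top Ru$ and $|v|^2\triangleq v^\top\Pi v$, with the weights introduced below. The corresponding $L^2$ norms on $[0,\infty)$ and $[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$. The operator $D_\tau$ delays a signal by $\tau$ and pads it with zero. Player 1 is the pursuer, player 2 is the evader, and $j\triangleq3-i$. The letter $C$ denotes constants that may change between formulas.

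## II. Model of Irrational Perceptions

The Bayesian game is described in II-A and its CPT version in II-B. The preferences are those of [1], while the dynamics and strategies are more general.

### A. Bayesian PE Differential Game

The relative state $x\in\mathbb R^n$ satisfies
$$\dot x=Ax+B_1u-B_2v,\qquad x(0)=x_0\ne0,\tag{1}$$
where $B_1,B_2$ have full column rank. In [1], $A=0$ and both $B_i$ are invertible. Given $R,\Pi>0$, define
$$S_1\triangleq B_1R^{-1}B_1^\top,\qquad S_2\triangleq B_2\Pi^{-1}B_2^\top,\qquad\Delta\triangleq S_1-S_2 .$$
The matrix $\Delta$ may be indefinite. For a state weight $Q$, let
$$J_Q\triangleq\int_0^\infty x^\top Qx\,dt+\|u\|^2-\|v\|^2 .$$
The actual weight is $Q_r+\eta\Sigma_q$, with $Q_r,\Sigma_q>0$ and an unobserved $\eta\sim\mathcal N(0,1)$. The random index is therefore $J_{Q_r}+\eta\sigma$, where $\sigma\triangleq\|x\|^2$.

### B. CPT-Based PE Differential Games

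Player $i$ has gain and loss sensitivities $\alpha_i,\beta_i\in(0,1]$, a loss multiplier $\epsilon_i\ge1$, and a probability weighting $w_i(p)=\exp\{-(-\log p)^{\gamma_i}\}$ with $\gamma_i\in(0,1]$. Gains and losses are measured from $J_{Q_r}$. By [1, Proposition 2], the pursuer minimizes $J_1$ and the evader maximizes $J_2$, where
$$J_1=J_{Q_r}+g_1(\sigma),\qquad J_2=J_{Q_r}-g_2(\sigma),\qquad g_i(\sigma)\triangleq\epsilon_i\chi_i^-\sigma^{\beta_i}-\chi_i^+\sigma^{\alpha_i}.$$
Here $\chi_i^+\triangleq\int_0^\infty w_i\big(\mathbb P(\eta>z^{1/\alpha_i})\big)dz$, and $\chi_i^-$ is the same integral with $\beta_i$ in place of $\alpha_i$.

Define the slopes at large stakes and the *limit weights* by
$$m_i\triangleq\epsilon_i\chi_i^-\mathbf 1_{\{\beta_i=1\}}-\chi_i^+\mathbf 1_{\{\alpha_i=1\}},\qquad Q_1\triangleq Q_r+m_1\Sigma_q,\qquad Q_2\triangleq Q_r-m_2\Sigma_q .$$
The remainder $r_i(\sigma)\triangleq g_i(\sigma)-m_i\sigma$ is a linear combination of powers of $\sigma$ with exponents in $(0,1)$, and
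$$J_1=J_{Q_1}+r_1(\sigma),\qquad J_2=J_{Q_2}-r_2(\sigma).\tag{2}$$

**Assumption 1.** $Q_1>0$ and $Q_2>0$. $\square$

In words, at large stakes the pursuer dislikes distance and the evader likes it. The assumption holds automatically if $\alpha_1<1$ and $\beta_2<1$.

A *strategy* is a nonanticipative map from the opponent's locally square-integrable controls to one's own. A play $(x,u,v)$ is *finite* if all three signals belong to $L^2$. In a finite play $\dot x\in L^2$, so $x(t)\to0$.

**Definition 1 (Capturing strategy).** A strategy $\mu$ of the pursuer is *capturing* if it produces a finite play against every $v\in L^2$. $\square$

**Definition 2 (Capturing $\delta$-equilibrium).** Let $\delta\ge0$. A pair of strategies $(\mu,\nu)$ is a *capturing $\delta$-equilibrium* if:

- $\mu$ is capturing;
- the equations $u=\mu(v)$, $v=\nu(u)$ have a unique solution $(\bar u,\bar v)$, and its play is finite;
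- every deviation that produces a finite play satisfies
$$J_1(u,\nu(u))\ge J_1(\bar u,\bar v)-\delta,\qquad J_2(\mu(v),v)\le J_2(\bar u,\bar v)+\delta .$$

For $\delta=0$ the equilibrium is called *exact*. $\square$

The pursuer's controllers in [1] are $u=-R^{-1}B_1^\top P_1x$ with $P_1>0$. They are capturing because $-S_1P_1$ is Hurwitz.

## III. CPT-Based PE Capturability and Nash Equilibrium

The theorems are stated in III-A, and their conditions are examined in III-B.

### A. Main result

**Problem 1.** For which systems and CPT parameters does a capturing equilibrium exist?

For $Q>0$, define the *capture margin*
$$\kappa(Q)\triangleq\sup\{\theta>0:\ A^\top X+XA+\theta Q-X\Delta X\le0\ \text{ for some }X>0\},$$
with $\sup\emptyset=0$. The following fact is classical [3], [14].

**Lemma 1.** If $Q>0$ and $\kappa(Q)>1$, then $A^\top P+PA+Q-P\Delta P=0$ has a solution $P>0$ for which $F\triangleq A-\Delta P$ and $A-S_1P$ are Hurwitz. With $K_1\triangleq R^{-1}B_1^\top P$ and $K_2\triangleq\Pi^{-1}B_2^\top P$, every play satisfies
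$$\begin{aligned}\int_0^Tx^\top Qx\,dt+\|u\|_T^2-\|v\|_T^2={}&x_0^\top Px_0-x(T)^\top Px(T)\\&+\|u+K_1x\|_T^2-\|v+K_2x\|_T^2 .\end{aligned}\tag{3}$$

*Proof:* See Appendix A. $\blacksquare$

From now on, $P,F,K_1,K_2$ refer to $Q=Q_2$. An equilibrium is called *regular* if the evader's strategy produces a finite play against $u=-K_1x+a$ for every $a\in L^2$. This rules out a trivial way of meeting Definition 2, in which the evader answers any deviation by spending infinite energy.

**Theorem 1 (Capturability threshold).** Consider the game (1), (2).

(a) Under Assumption 1, if $\kappa(Q_2)>1$, then a regular capturing $\delta$-equilibrium exists for every $x_0$ and every $\delta>0$.

(b) If $Q_2>0$ and $\kappa(Q_2)<1$, then there is a proper subspace $\mathcal E\subset\mathbb R^n$ with the following property. For $x_0\notin\mathcal E$, the evader can make $J_2$ arbitrarily large against every capturing strategy. Hence no capturing $\delta$-equilibrium exists from such $x_0$, for any $\delta\ge0$.

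*Proof:* See Section IV. $\blacksquare$

**Corollary 1 (Invariance of capturability).**

(a) If $\alpha_1,\alpha_2,\beta_1,\beta_2<1$, then the conclusion of Theorem 1(a) holds when $\kappa(Q_r)>1$, and that of Theorem 1(b) holds when $\kappa(Q_r)<1$, just as for rational players.

(b) If $\kappa(Q_r)<1$ and $\beta_2<1$, then the conclusion of Theorem 1(b) holds for all values of the other CPT parameters.

*Proof:* In (a), and also for rational players, $Q_1=Q_2=Q_r$. In (b), $Q_2\ge Q_r$, so $\kappa(Q_2)\le\kappa(Q_r)<1$. $\blacksquare$

**Theorem 2 (Exact equilibria).** Let Assumption 1 hold.

(a) Let $A=0$ and let $B_1,B_2$ be invertible. For all $x_0$ outside a proper subspace, an exact capturing equilibrium exists if and only if $S_1>S_2$.

(b) Let $\alpha_i=\beta_i\in[1/2,1]$ for $i=1,2$, and let $\kappa(Q_2)>1$. For every $x_0\neq0$ there are $\psi_1,\psi_2\ge0$ such that
$$u=-K_1x-\psi_1R^{-1}B_1^\top Z\bar x(t),\qquad v=-K_2x+\psi_2\Pi^{-1}B_2^\top Z\bar x(t)\tag{4}$$
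is an exact capturing equilibrium. Here $S_\psi\triangleq\psi_1S_1+\psi_2S_2$, $\bar x(t)\triangleq e^{(F-S_\psi Z)t}x_0$, and $Z$ is the stabilizing solution of
$$F^\top Z+ZF+\Sigma_q-ZS_\psi Z=0 .\tag{5}$$

The equilibria constructed in both parts are regular.

*Proof:* See Appendix E. $\blacksquare$

### B. Analysis of Conditions

By a Schur complement, the inequality defining $\kappa$ is linear in $(X^{-1},\theta^{-1})$. The margin is thus computed by a semidefinite program. For $A=0$ it equals $\infty$ if $S_1>S_2$ and $0$ otherwise, so the critical value $1$ does not occur.

For the **Pursuer**, the CPT parameters enter only through the requirement $Q_1>0$.

For the **Evader**, they enter only through $m_2$. There are three cases.

- If $\alpha_2,\beta_2<1$, then $m_2=0$ and the margin is the rational one.
- If $\alpha_2=1>\beta_2$, then $m_2<0$ and the margin is at most the rational one.
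- If $\beta_2=1$, then $m_2\ge0$. As long as $Q_2>0$, the margin is at least the rational one and is nondecreasing in $\epsilon_2$.

Consequently, for $A=0$ and almost every $x_0$, the equilibria with a weaker or equal pursuer considered in [1] require $\beta_2=1$ and a $Q_2$ that is not positive definite.

**Remark 1 (Scope).** The strategies in Theorem 1(a) are deterministic. They combine linear state feedback with delayed observation of the opponent's control. Those in Theorem 2(a) use the opponent's current velocity. Those in (4) remember only $x_0$, a form of memory whose role in linear-quadratic games goes back to Başar [15]. As in [1], preferences are evaluated at time zero, and subgame perfection is not claimed.

## IV. Ancillary Results and Proof of Main Result

Section IV-A reformulates the game, Section IV-B proves Theorem 1(a), and Section IV-C proves Theorem 1(b).

### A. An equivalent game in the corrections

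Let Assumption 1 hold and let $\kappa(Q_2)>1$. Introduce the *corrections* $a_1\triangleq u+K_1x$ and $a_2\triangleq v+K_2x$. Then $\dot x=Fx+B_1a_1-B_2a_2$, that is,
$$x=x^0+G_1a_1+G_2a_2,\qquad x^0(t)\triangleq e^{Ft}x_0,$$
with causal, time-invariant operators $G_i$. A play is finite exactly when $a_1,a_2\in L^2$. Since $F$ is Hurwitz, there is $\Gamma\ge1$ with $\|G_ia\|+\|\frac{d}{dt}G_ia\|\le\Gamma\|a\|$. As $G_ia$ vanishes at time zero,
$$\|G_i(D_\tau a-a)\|\le\Gamma\tau\|a\| .\tag{6}$$

Put $m\triangleq m_1+m_2$, so that $Q_1=Q_2+m\Sigma_q$. By (2) and (3), finite plays satisfy $J_1=x_0^\top Px_0+c_1$ and $J_2=x_0^\top Px_0-c_2$, where
$$c_i\triangleq\|a_i\|^2-\|a_j\|^2+\phi_i(x),\tag{7}$$
$$\phi_1(x)=m\|x\|^2+r_1(\|x\|^2),\qquad\phi_2(x)=r_2(\|x\|^2).$$
Each player now minimizes $c_i$.

Call $\phi:L^2\to\mathbb R$ *subquadratic* if it is uniformly continuous on bounded sets, is $C^2$ outside a ball, and satisfies
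$$\|\nabla\phi(x)\|/\|x\|+\|\nabla^2\phi(x)\|\to0\qquad\text{as }\|x\|\to\infty .$$
The functionals $r_i(\|x\|^2)$ are subquadratic. For a subquadratic $\phi$ and each $\lambda>0$, there is $C_\lambda$ with
$$|\phi(x)-\phi(x')|\le\lambda+\big(C_\lambda+\lambda\|x\|+\lambda\|x'\|\big)\|x-x'\|,\tag{8}$$
$$|\phi(x)|\le C_\lambda+\lambda\|x\|^2 .\tag{9}$$
To see (8), take a ball outside which $\|\nabla\phi(x)\|\le\lambda\|x\|$. Use this bound on the parts of the segment $[x,x']$ outside the ball. On the part inside, subdivide and use uniform continuity. Estimate (9) follows by taking $x'=0$ and a smaller $\lambda$.

A *history* $h$ consists of a time $t$ and both corrections on $[0,t]$. Let $\xi_h\in L^2[0,\infty)$ be the trajectory obtained when both corrections vanish after $t$, and let $e_i(h)\triangleq\|a_i\|_t^2-\|a_j\|_t^2$. A *continuation* is a signal that vanishes before $t$. If players $i$ and $j$ use continuations $p,q\in L^2$, then
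$$c_i=e_i(h)+\|p\|^2-\|q\|^2+\phi_i(\xi_h+G_ip+G_jq).$$

A *rule* after $h$ is a map $\pi$ from the opponent's locally square-integrable continuations to one's own, with two properties:

- it maps $L^2$ into $L^2$;
- for some partition $t=s_0<s_1<\cdots\to\infty$, the values of $\pi(q)$ before $s_{k+1}$ depend only on those of $q$ before $s_k$.

A rule is *damped* if there are $C$ and $\vartheta<1$ such that $\|\pi(q)\|_T^2\le C+\vartheta\|q\|_T^2$ for all $q$ and $T$. A rule of player $i$ *guarantees* $\ell$ if it yields $c_i\le\ell$ against every $q\in L^2$. Both properties persist when the rule is continued from a later history consistent with it.

Two rules generate a unique play, by induction over the merged partitions. If both are damped, substituting one inequality into the other shows that this play is finite.

### B. Existence of capturing equilibria

The first lemma shows that a slight damping of the signals pays for a short delay, uniformly over all energies.

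**Lemma 2.** Let $\phi$ be subquadratic and let $Y,\delta>0$. For all sufficiently small $\zeta>0$ the following holds. Suppose $\|\xi\|\le Y$, $\|\xi'-\xi\|\le\zeta$, $0\le\tau\le\zeta$ and $p,q\in L^2$. Put $\tilde p\triangleq(1-\zeta)D_\tau p$ and $\hat q\triangleq(1-\zeta)q$. Then, for $i=1,2$,
$$\begin{aligned}&\|\tilde p\|^2-\|q\|^2+\phi(\xi'+G_i\tilde p+G_jq)+\tfrac\zeta2\big(\|p\|^2+\|q\|^2\big)\\&\qquad\le\|p\|^2-\|\hat q\|^2+\phi(\xi+G_ip+G_j\hat q)+\delta .\end{aligned}\tag{10}$$

In the next two lemmas, $\phi_1,\phi_2$ in (7) are arbitrary subquadratic functionals. Define the *punishment level*
$$V_i(h)\triangleq\sup_\pi\inf_{p\in L^2}c_i ,$$
where $\pi$ ranges over the rules of player $j$ after $h$, player $i$ uses $p$, and player $j$ uses $\pi(p)$. It is finite by (9): take $\pi=0$ for a lower bound and $p=0$ for an upper bound.

**Lemma 3.** After every history $h$ and for every $\delta>0$, player $i$ has a damped rule that guarantees $V_i(h)+\delta$.

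**Lemma 4.** There is $Y_0$ such that every history with $\|\xi_h\|\ge Y_0$ admits continuations $a_1^*,a_2^*\in L^2$, each of which minimizes its owner's cost when the other is held fixed.

*Proof of Lemmas 2–4:* See Appendix B. $\blacksquare$

**Proposition 1.** Fix $x_0$, $\delta>0$ and a subquadratic $\phi_2$. There are constants $L_2$ and $\rho$ such that, for every subquadratic $\phi_1$, the game (7) has a regular capturing $5\delta$-equilibrium whose play satisfies
$$c_1\le\sup_{\|x\|\le\rho}\phi_1(x),\qquad c_2\le L_2 .\tag{11}$$

*Proof:* See Appendix C. $\blacksquare$

**Proposition 2.** Under Assumption 1, if $\kappa(Q_2)>1$ and $m<0$, then the game (1), (2) has a regular capturing $3\delta$-equilibrium for every $x_0$ and $\delta>0$.

*Proof:* See Appendix D. $\blacksquare$

*Proof of Theorem 1(a):* Since $\delta$ is arbitrary, Proposition 1 settles $m=0$ and Proposition 2 settles $m<0$.

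Let $m>0$. Take $L_2$ and $\rho$ from Proposition 1, choose $M>L_2+\sup_{\|x\|\le\rho}\phi_1(x)$, and set
$$\tilde\phi_1\triangleq\min\{\phi_1,\ M-\phi_2\}.$$
Since $\phi_1+\phi_2\to\infty$ as $\|x\|\to\infty$, the functional $\tilde\phi_1$ equals $M-\phi_2$ outside a ball. It is therefore subquadratic.

Apply Proposition 1 to $(\tilde\phi_1,\phi_2)$. Adding the bounds (11) shows that the equilibrium trajectory $\bar x$ satisfies $\tilde\phi_1(\bar x)+\phi_2(\bar x)<M$. Hence $\tilde\phi_1(\bar x)=\phi_1(\bar x)$. Restoring $\phi_1\ge\tilde\phi_1$ leaves the equilibrium costs unchanged and makes no deviation cheaper. The same strategies thus form a $5\delta$-equilibrium of the original game. $\blacksquare$

### C. Nonexistence below the threshold

*Proof of Theorem 1(b):* Choose $\theta\in(\kappa(Q_2),1)$. Since $r_2(\sigma)=o(\sigma)$, there are $c,C>0$ such that all finite plays satisfy
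$$J_2\ge J_{\theta Q_2}+c\|x\|^2-C .\tag{12}$$

Let $X(s)$, $0\le s<s^*$, be the maximal solution of
$$\dot X=A^\top X+XA+\theta Q_2-X\Delta X,\qquad X(0)=0 .$$
Its derivative solves $\ddot X=(A-\Delta X)^\top\dot X+\dot X(A-\Delta X)$ with $\dot X(0)>0$, so $X$ is increasing. If $X$ were bounded, it would converge to a positive definite solution of the algebraic equation, contradicting $\theta>\kappa(Q_2)$. Therefore
$$\mathcal E\triangleq\Big\{z:\ \sup_{s<s^*}z^\top X(s)z<\infty\Big\}$$
is a proper subspace.

Fix a capturing $\mu$, a time $T<s^*$ and a delay $\tau>0$. Let the evader use
$$v(t)=-\Pi^{-1}B_2^\top X(T-t)\,x(\max\{t-\tau,0\})\quad\text{for }t\le T,$$
and $v=0$ afterwards. Together with $u=\mu(v)$, this determines a play in steps of length $\tau$. The play is finite because $v\in L^2$.

Put $b_1\triangleq u+R^{-1}B_1^\top X(T-t)x$ and $b_2\triangleq v+\Pi^{-1}B_2^\top X(T-t)x$. Completing squares on $[0,T]$ and dropping the nonnegative tail gives
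$$J_{\theta Q_2}\ge x_0^\top X(T)x_0+\|b_1\|_T^2-\|b_2\|_T^2 .$$
On $[0,T]$ one has $\dot x=(A-\Delta X(T-t))x+B_1b_1-B_2b_2$. Hence, with constants independent of $\tau$,
$$\|b_2\|_T\le C_T\tau\|\dot x\|_T\le C_T'\tau\big(\|x\|_T+\|b_1\|_T+\|b_2\|_T\big).$$
For small $\tau$ this yields $\|b_2\|_T^2\le\|b_1\|_T^2+c\|x\|^2$. By (12), $J_2\ge x_0^\top X(T)x_0-C$, which is unbounded in $T$ when $x_0\notin\mathcal E$. $\blacksquare$

**Remark 2 (Other uncertainty models).** Proposition 1 and estimate (12) need only subquadratic perception terms, so Corollary 1(a) extends beyond scalar uncertainty. For example, let the weight be $Q_r+\sum_{l=1}^N\eta_l\Sigma_l$, with independent standard Gaussians $\eta_l$, symmetric $\Sigma_l$, and $\Sigma_1>0$. Then $\sigma$ is replaced by $\big(\sum_l(\int_0^\infty x^\top\Sigma_lx\,dt)^2\big)^{1/2}$, whose powers with exponent in $(0,1)$ are subquadratic.

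## V. Illustrative Examples

Throughout this section $\gamma_2=1$, so the constant $\chi_2^\pm$ belonging to an exponent equal to one is $1/\sqrt{2\pi}$. All matrices are multiples of the identity, and the exceptional subspaces reduce to $\{0\}$.

### A. A stronger pursuer

Take the data of [1, Scenario 1]: $A=0$, $B_1=B_2=Q_r=\Pi=I$ and $R=\Sigma_q=0.9I$. Let the pursuer be rational, and let $\alpha_2<1$ and $\beta_2=\epsilon_2=1$. The simulations in [1] report no capture for the tested values $\alpha_2<1$. However, $Q_2\approx0.64I>0$ and $S_1>S_2$. In the present strategy class, Theorem 2(a) gives an exact capturing equilibrium from every $x_0\ne0$.

### B. A weaker pursuer

Take the data of [1, Scenario 2]: $A=0$, $B_1=B_2=R=I$, $\Pi=0.9I$, $Q_r=0.2I$ and $\Sigma_q=1.03I$. By Theorem 1(b), a capturing equilibrium requires $m_2\ge0.2/1.03$. This fails for a rational evader and for every evader with $\beta_2<1$, whatever the pursuer's parameters. For $\alpha_2=\beta_2=1$ it requires $\epsilon_2\ge1+0.2\sqrt{2\pi}/1.03\approx1.49$.

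### C. A system with drift

Let $n=1$, $A=-1$, $S_2-S_1=1$, $Q_r=2$ and $\Sigma_q=1$, with a rational pursuer. Then $\kappa(Q)=1/Q$, so a rational evader cannot be captured in equilibrium.

For $\alpha_2=\beta_2=1$ one has $Q_2=2-(\epsilon_2-1)/\sqrt{2\pi}$. No capturing equilibrium exists for $\epsilon_2<1+\sqrt{2\pi}$. An exact one exists for $1+\sqrt{2\pi}<\epsilon_2<1+2\sqrt{2\pi}$.

For $\alpha_2=\beta_2=0.99$, none exists for any $\epsilon_2$. The evader's profitable deviations are then large excursions, which the model permits because it has no energy budget.

## VI. Conclusion

For linear PE games with positive definite limit weights, one Riccati margin gives a sharp threshold for capturing approximate CPT-Nash equilibria. When all sensitivity exponents are below one, this threshold is the rational one. The critical margin $\kappa=1$, limit weights that are not positive definite, and subgame-perfect refinements are not settled here.

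## Appendix A. Proof of Lemma 1

Take $X>0$ feasible for some $\theta>1$, and put $N\triangleq X^{-1}$. Then $W\triangleq\Delta-AN-NA^\top-NQN>0$. Let $\tilde A\triangleq-(A^\top+QN)$. Since $Q,W>0$, the regulator equation
$$\tilde A^\top E+E\tilde A-EQE+W=0$$
has a solution $E>0$ with $\tilde A-QE$ Hurwitz [16].

The matrix $U\triangleq N+E$ satisfies $AU+UA^\top+UQU=\Delta$. Thus $P\triangleq U^{-1}$ solves the Riccati equation, and $F=U(\tilde A-QE)U^{-1}$ is Hurwitz. Also,
$$(A-S_1P)^\top P+P(A-S_1P)=-Q-P(S_1+S_2)P<0,$$
so $A-S_1P$ is Hurwitz. Integrating $\frac d{dt}x^\top Px$ gives (3).

## Appendix B. Proof of Lemmas 2–4

**Lemma 2.** Let $N^2\triangleq\|p\|^2+\|q\|^2$ and $\zeta<1$. The energy terms satisfy
$$\big(\|\tilde p\|^2-\|q\|^2\big)-\big(\|p\|^2-\|\hat q\|^2\big)=-(2\zeta-\zeta^2)N^2\le-\zeta N^2 .$$
By (6), the two arguments of $\phi$ in (10) differ by at most $3\Gamma\zeta(1+N)$. Each has norm at most $Y+1+2\Gamma N$.

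Apply (8) with $\lambda\le\min\{\delta/2,\,1/(48\Gamma^2)\}$. The two values of $\phi$ differ by at most
$$\lambda+3\Gamma\zeta(1+N)\big(C_\lambda+2\lambda(Y+1)+4\lambda\Gamma N\big)\le\tfrac\delta2+\zeta\big(\tfrac12N^2+C\big),$$
where $C$ does not depend on $\zeta$ or $N$. Hence (10) holds once $\zeta C\le\delta/2$.

**Lemma 3.** Martin's theorem is used in the following form [12], [13, Theorem 20.5]. Two players alternately choose moves from arbitrary nonempty sets, with perfect information. If the winning set of one player is Borel in the product of the discrete topologies, then one of the players has a winning strategy.

Take $\zeta$ from Lemma 2 for $\phi_i$, a bound $Y\ge\|\xi_h\|$ and the tolerance $\delta/2$. Divide the time after $h$ into rounds of length $\zeta$. In each round, player $j$ first chooses a square-integrable segment of $q$, and player $i$ then chooses the segment of $p$. Player $i$ wins if $q\notin L^2$, or if $p,q\in L^2$ and $c_i\le V_i(h)+\delta/2$.

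The energies are limits of functions of finitely many moves. So is $c_i$ on the set where both energies are finite, by continuity of $\phi_i$. The winning set is therefore Borel.

A winning strategy of player $j$ would be a rule forcing $c_i>V_i(h)+\delta/2$ for all $p\in L^2$. This contradicts the definition of $V_i(h)$. So player $i$ has a winning strategy $\pi$, which may use the opponent's segment of the current round. Define
$$\tilde\pi(q)\triangleq(1-\zeta)D_\zeta\,\pi\big((1-\zeta)q\big).$$
The delay by one round makes $\tilde\pi$ a rule. By (10), for every $q\in L^2$ it yields
$$c_i+\tfrac\zeta2\big(\|\tilde\pi(q)\|^2+\|q\|^2\big)\le V_i(h)+\delta .$$
This proves the guarantee. Combined with (9), it also gives
$$\big(1+\tfrac\zeta4\big)\|\tilde\pi(q)\|^2\le C+\big(1-\tfrac\zeta4\big)\|q\|^2 .\tag{13}$$
Applying (13) to $q\mathbf 1_{[0,T]}$ and using nonanticipativity shows that $\tilde\pi$ is damped.

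**Lemma 4.** Put $b\triangleq\|\xi_h\|/(4\Gamma)$, and let $\mathcal B$ be the set of pairs of continuations with $\|a_1\|,\|a_2\|\le b$. On $\mathcal B$, the trajectory $x=\xi_h+G_1a_1+G_2a_2$ has norm between $2\Gamma b$ and $6\Gamma b$. Hence, uniformly on $\mathcal B$ and in $h$, as $b\to\infty$,
$$\phi_i(x)=o(b^2),\qquad\nabla\phi_i(x)=o(b),\qquad\nabla^2\phi_i(x)=o(1).$$

Let $G_i^*$ be the adjoint of $G_i$ restricted to continuations. For large $b$, the map $(a_1,a_2)\mapsto\big(-\frac12G_i^*\nabla\phi_i(x)\big)_{i=1,2}$ is a contraction of $\mathcal B$ into itself. Moreover, $\|a_i\|^2+\phi_i(x)$ is convex in $a_i$ on $\mathcal B$.

At the fixed point $(a_1^*,a_2^*)$ the partial gradient of this function vanishes. So $a_i^*$ minimizes it over $\|a_i\|\le b$, and comparison with $a_i=0$ bounds the minimum above by $o(b^2)$. For $\|a_i\|>b$ one has $\|x\|\le6\Gamma\|a_i\|$, and (9) gives $\|a_i\|^2+\phi_i(x)\ge b^2/2-C$. The minimum is therefore global for large $b$.

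## Appendix C. Proof of Proposition 1

Each player will hold a damped rule and a *level* $\ell_i$. The two current rules generate a finite *provisional play*, and the construction maintains $c_i\le\ell_i$ on that play.

**Step 1: Initialization.** Let $h_0$ be the empty history at $t_0=0$. The evader takes a rule from Lemma 3 that guarantees $\ell_2=L_2\triangleq V_2(h_0)+\delta$.

By (9), the finite plays with $a_1=0$ and $c_2\le L_2$ have uniformly bounded $\|a_2\|$. Hence there is $\rho$ bounding both $\|x\|$ and all the norms $\|\xi_h\|$ along such plays. Neither $L_2$ nor $\rho$ depends on $\phi_1$.

The pursuer starts with the zero rule and the level $\ell_1=\sup_{\|x\|\le\rho}\phi_1(x)$. As long as he keeps the zero rule, the provisional play satisfies $\|x\|\le\rho$ and $c_1\le\ell_1$.

Fix $Y>\max\{\rho,Y_0\}$. Take $\zeta$ from Lemma 2 for $Y$, $\delta$ and both functionals $-\phi_1,-\phi_2$, with $\zeta^2\le\delta$.

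**Step 2: The equilibrium play.** At the history $h_k$, with time $t_k$, proceed as follows.

1. If $\|\xi_{h_k}\|\ge Y$, stop and complete the play with the continuations of Lemma 4.
2. Otherwise, each player with $\ell_i>V_i(h_k)+2\delta$ *resets*. The level becomes $V_i(h_k)+\delta$, and the rule is replaced by one from Lemma 3 that guarantees it.
3. Follow the provisional play up to the largest $t_{k+1}\le t_k+\zeta$ for which both corrections have norm at most $\zeta/\Gamma$ on $I_k\triangleq[t_k,t_{k+1})$. This defines $h_{k+1}$.

Each reset lowers $\ell_1+\ell_2$ by more than $\delta$, and this sum is bounded below. Indeed, before the pursuer's first reset it is at least $\inf_{\|x\|\le\rho}(\phi_1+\phi_2)$. From that reset on, both rules guarantee their levels. Testing each rule against the zero continuation gives, whenever $\|\xi_{h_k}\|<Y$,
$$\ell_i\ge e_i(h_k)+\inf_{\|\xi\|\le Y,\ p\in L^2}\big(\|p\|^2+\phi_i(\xi+G_ip)\big)\ge e_i(h_k)-C,$$
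and $e_1+e_2=0$. So only finitely many resets occur.

If the procedure never stops, the provisional play is eventually fixed. Each later step has length $\zeta$ or consumes energy at least $\zeta^2/\Gamma^2$, so $t_k\to\infty$. The resulting play is this last provisional play.

If the procedure stops, the pursuer has already reset, because $Y>\rho$. The rule of each player $i$ then achieves $c_i\le\ell_i$ against $a_j^*$, and the best reply $a_i^*$ does at least as well.

In both cases one obtains a finite play $\bar a=(\bar a_1,\bar a_2)$ whose costs $\bar c_i$ are at most the final levels. Levels never increase, so (11) holds, and
$$\bar c_i\le V_i(h_k)+2\delta\qquad\text{whenever }I_k\text{ is defined}.\tag{14}$$

**Step 3: Punishments.** For each such $k$, choose a rule $\pi_{jk}$ of player $j$ after $h_k$ that forces $c_i\ge V_i(h_k)-\delta$.

Player $j$ follows $\bar a_j$. If the first departure of $a_i$ from $\bar a_i$, on a set of positive measure, occurs in $I_k$, then from time $t_{k+1}$ on player $j$ uses
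$$\tilde p=(1-\zeta)D_\tau\,\pi_{jk}\big((1-\zeta)q\big),\qquad\tau=t_{k+1}-t_k,\qquad q=a_i\mathbf 1_{[t_k,\infty)} .$$
Departures that begin after the procedure has stopped are ignored. By Lemma 4 they are unprofitable.

Suppose the first departure occurs in $I_k$ and $q\in L^2$. Apply Lemma 2 with the players interchanged and
$$\phi=-\phi_i,\qquad\xi=\xi_{h_k},\qquad\xi'=\xi+G_j(\bar a_j\mathbf 1_{I_k}),\qquad p=\pi_{jk}(\hat q).$$
For the actual trajectory $x$, this gives
$$\|\tilde p\|^2-\|q\|^2-\phi_i(x)+\tfrac\zeta2\big(\|\tilde p\|^2+\|q\|^2\big)\le e_i(h_k)-V_i(h_k)+2\delta .\tag{15}$$
The signals $\bar a_j\mathbf 1_{I_k}$ and $\tilde p$ have disjoint supports. By (15) and (14), the deviator's cost is
$$c_i=e_i(h_k)+\|q\|^2-\|\bar a_j\mathbf 1_{I_k}\|^2-\|\tilde p\|^2+\phi_i(x)\ge V_i(h_k)-3\delta\ge\bar c_i-5\delta .$$

**Step 4: Admissibility.** The prescribed corrections react with a delay. Given the opponent's control, the closed loop can therefore be solved step by step, which defines nonanticipative strategies $\mu$ and $\nu$. By induction on $k$, their only joint play is $\bar a$.

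A correction in $L^2$ is always answered by one in $L^2$, so the equilibrium is regular.

Finally, (15) and (9) show, as in (13), that the punishments are damped. Along every play of $\mu$ one thus has $\sup_T\big(\|a_1\|_T^2-\|a_2\|_T^2\big)<\infty$. Since $P,Q_2>0$, identity (3) gives $x,u\in L^2$ whenever $v\in L^2$. So $\mu$ is capturing.

## Appendix D. Proof of Proposition 2

Put $d\triangleq-m/2>0$ and $\bar Q\triangleq(Q_1+Q_2)/2$, so that $Q_1=\bar Q-d\Sigma_q$ and $Q_2=\bar Q+d\Sigma_q$. Take $\theta\in(1,\kappa(Q_2))$. Let $P'$ and $K'$ be the Riccati solution and the pursuer's gain that Lemma 1 gives for $\theta Q_2$.

Choose $\lambda\in(0,d/2]$ with $\lambda\Sigma_q\le Q_1$ and $\lambda\Sigma_q\le(\theta-1)Q_2$. Since $r_i'(\sigma)\to0$ as $\sigma\to\infty$, there are $Y$ and $C_0$ such that
$$|r_i(y+s)-r_i(y)|\le\lambda s+C_0\mathbf 1_{\{y<Y\}}\qquad\text{for all }y,s\ge0 .\tag{16}$$

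**Step 1: A slow play.** Write $y(t)\triangleq\|x\|_t^2$ and $s(t)\triangleq\sigma-y(t)$. A finite play is constructed that satisfies, for all $t$,
$$x(t)^\top P'x(t)+2C_0\mathbf 1_{\{y(t)<Y\}}\le\tfrac d2s(t)+\delta,\tag{17}$$
$$\Big|\int_t^\infty\big(x^\top\bar Qx+|u|^2-|v|^2\big)dt'\Big|\le\delta .\tag{18}$$

Start with $u=-K'x$ and $v=v_0\mathbf 1_{[0,T]}$, where $B_2v_0\neq0$. For small $v_0$ there is $T_0$ such that $x^\top P'x\le\delta/2$ after time $T_0$, whatever $T$ is. The state is bounded uniformly in $T$, while $\sigma\to\infty$ as $T\to\infty$.

Fix $T$ so large that $\frac d2s(t)\ge\sup x^\top P'x+2C_0+1$ whenever $t\le T_0$ or $y(t)<Y+1$. Then (17) holds, and it survives perturbations of $x$ that are small in $L^2\cap L^\infty$.

Let $f=f_+-f_-\in L^1$ be the integrand of (18) on this play, split into its positive and negative parts. Take vectors with $|\hat u|=|\hat v|=1$, and let $\omega_N(t)\triangleq\operatorname{sign}\sin Nt$. Replace the controls by
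$$u=-K'x+\bar b,\qquad\bar b\triangleq\omega_N\sqrt{f_-}\,\hat u,\qquad\bar v\triangleq v_0\mathbf 1_{[0,T]}+\omega_N\sqrt{f_+}\,\hat v .$$
The squares of the added terms contribute $f_--f_+=-f$ to the integrand.

Two facts hold as $N\to\infty$. For fixed $z\in L^2$, the response of a stable linear system to $\omega_Nz$ tends to zero in $L^2\cap L^\infty$. For fixed $z\in L^1$, $\int_t^\infty\omega_Nz\to0$ uniformly in $t$. Both follow by integration by parts for smooth, compactly supported $z$, and then by density. So the change of the state and the cross terms vanish in the limit, and (17), (18) hold for large $N$.

**Step 2: Punishments.** Partition $[0,\infty)$ into bounded cells $[t_k,t_{k+1})$ on each of which $\bar b$ and $\bar v$ have energy at most $\delta$. Each player uses the control law above until the end of the first cell in which the opponent's control departs from the play. After that, the pursuer uses $u=-K'x$ and the evader uses $v=0$.

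The joint play is unique, by induction over the cells. The pursuer's strategy is capturing because $A-B_1K'$ is Hurwitz. The pair is regular because the evader's control always lies in $L^2$ and $A-B_1K_1$ is Hurwitz.

Suppose the first departure occurs in cell $k$. Write $y=y(t_k)$, $s=s(t_k)$, $x_k=x(t_k)$ and $C_y=C_0\mathbf 1_{\{y<Y\}}$. Let $s'$ be $\int_{t_k}^\infty|x|^2dt$ under the deviation. Omit from (2) the integral over $[0,t_k]$, which the deviation does not change.

By (16) and (18), the pursuer's cost on the play is at most $r_1(y)+\delta+C_y-\frac d2s$. After deviating it is at least
$$\lambda s'-\delta+r_1(y+s')\ge r_1(y)-\delta-C_y .$$

The evader's payoff on the play is at least $-r_2(y)-\delta-C_y+\frac d2s$. Applying (3) for $\theta Q_2$ from time $t_k$ shows that after deviating it is at most
$$x_k^\top P'x_k+\delta-\lambda s'-r_2(y+s')\le x_k^\top P'x_k+\delta-r_2(y)+C_y .$$

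By (17), each player gains at most $3\delta$.

## Appendix E. Proof of Theorem 2

**(a)** If $\Delta$ is not positive definite, then $\kappa(Q_2)=0$ and Theorem 1(b) applies. Let $\Delta>0$. On trajectories with $x,\dot x\in L^2$ and $x(0)=x_0$, define
$$\mathcal I(x)\triangleq\int_0^\infty\big(x^\top Q_rx+\dot x^\top\Delta^{-1}\dot x\big)dt .$$

It is first shown that $\mathcal I+g_1(\sigma)$ has a minimizer. Put $\psi_0\triangleq-\lambda_{\min}(\Sigma_q^{-1}Q_r)$. For $\psi\ge\psi_0$, let
$$H_\psi\triangleq\big(\Delta^{1/2}(Q_r+\psi\Sigma_q)\Delta^{1/2}\big)^{1/2},\qquad x_\psi(t)\triangleq\Delta^{1/2}e^{-H_\psi t}\Delta^{-1/2}x_0 .$$
For $\psi>\psi_0$, completing the square shows that $x_\psi$ minimizes $\mathcal I+\psi\sigma$. It therefore minimizes $\mathcal I$ among the trajectories with the same $\sigma$.

Exclude the proper subspace of those $x_0$ for which $\Delta^{-1/2}x_0$ is orthogonal to $\ker H_{\psi_0}$. By Fatou's lemma, $\|x_\psi\|\to\infty$ as $\psi\downarrow\psi_0$. Also $\|x_\psi\|\to0$ as $\psi\to\infty$. By continuity, the family $x_\psi$ attains every value $\sigma>0$.

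Along this family, $\mathcal I+g_1(\sigma)$ is continuous in $\psi$. It tends to $\infty$ as $\sigma\to\infty$ because $Q_1>0$, and as $\sigma\to0$ because $|x_0|^2\le2\|x\|\|\dot x\|$. So it has a minimizer $\bar x$ in the family, and this minimizer is global.

Define $\mu$ and $\nu$, respectively, by
$$B_1u=\dot{\bar x}+B_2v,\qquad B_2v=S_2S_1^{-1}B_1u .$$
Their unique joint solution is $B_1\bar u=S_1\Delta^{-1}\dot{\bar x}$, $B_2\bar v=S_2\Delta^{-1}\dot{\bar x}$.

Against $\nu$, one has $\dot x=\Delta S_1^{-1}B_1u$ and $|u|^2-|v|^2=\dot x^\top\Delta^{-1}\dot x$. Hence $J_1=\mathcal I(x)+g_1(\sigma)$, which is minimal at $\bar x$. The pair is regular because $u=-K_1x+a$ gives $\dot x=Fx+\Delta S_1^{-1}B_1a$.

Against $\mu$, the state equals $\bar x$ for every $v$. So $\mu$ is capturing and $\sigma$ is fixed. With $z=B_2v$, the evader maximizes pointwise
$$(\dot{\bar x}+z)^\top S_1^{-1}(\dot{\bar x}+z)-z^\top S_2^{-1}z .$$
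This function is strictly concave since $S_1^{-1}<S_2^{-1}$, and it is stationary at $z=B_2\bar v$. The equilibrium is therefore exact.

**(b)** Here $\chi_i^+=\chi_i^-$, so $g_i(\sigma)=(\epsilon_i-1)\chi_i^-\sigma^{\beta_i}$. In (7), $\phi_i(x)=f_i(\|x\|^2)$ with
$$f_1(\sigma)=g_1(\sigma)+m_2\sigma,\qquad f_2(\sigma)=g_2(\sigma)-m_2\sigma .$$
Each $f_i$ is a nonnegative combination of powers with exponents in $[1/2,1]$. Hence $\phi_i$ is convex, and $0\le f_i'(s)\le C(1+s^{-1/2})$.

For $s>0$, put $\psi_i=f_i'(s)$. Since $F$ is Hurwitz, (5) is a regulator equation with a stabilizing solution $Z\ge0$ that depends continuously on $s$. Comparison with the zero control gives $Z\le Z_0$, where $F^\top Z_0+Z_0F=-\Sigma_q$.

The function $s\mapsto\|\bar x\|^2$ is thus continuous and at most $x_0^\top Z_0x_0$. The matrix $F-S_\psi Z$ has norm at most $C(1+s^{-1/2})$, so for some $c>0$ and all small $s$ one has $\|\bar x\|^2\ge c\sqrt s>s$. The intermediate value theorem gives an $s$ with $\|\bar x\|^2=s$. Fix this $s$.

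By (5), $p\triangleq Z\bar x$ satisfies $\dot p=-F^\top p-\Sigma_q\bar x$. Integration by parts gives, for every $a\in L^2$,
$$\langle\bar x,G_1a\rangle=\int_0^\infty p^\top B_1a\,dt,\qquad\langle\bar x,G_2a\rangle=-\int_0^\infty p^\top B_2a\,dt .$$
The corrections in (4) are $a_1=-\psi_1R^{-1}B_1^\top p$ and $a_2=\psi_2\Pi^{-1}B_2^\top p$, and they generate $\bar x$. By the two identities, each is a stationary point of the convex function $a_i\mapsto\|a_i\|^2+\phi_i(x)$, hence a global minimizer.

Under (4), a deviation does not change the opponent's correction, so the equilibrium is exact. It is capturing because $A-B_1K_1$ is Hurwitz, and regular because $F$ is Hurwitz.
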